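\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Plain Policy Gradient Is Order-Optimal for Concave Utilities:\\ The Sample Complexity of Hidden Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning with a concave utility is a non-convex problem in the policy parameter and a convex problem in the occupancy measure. For objectives with such hidden convexity, the best known general sample complexity of plain stochastic gradient descent (SGD) is $\tO(\epsilon^{-3})$. Reaching the rate $\epsilon^{-2}$ of convex optimization has required natural gradients, variance reduction or a special geometry, and it has been open whether this gap is real.

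We settle the question in two parts. If the unknown convexifying map has a Lipschitz Jacobian, then projected SGD with a constant step size needs only $\tO(\epsilon^{-2})$ stochastic subgradients, even for nonsmooth objectives. This is optimal up to logarithms. As a consequence, plain policy gradient attains $\tO(\epsilon^{-2})$ in concave multi-objective reinforcement learning, with no Fisher matrix, momentum or importance weights. If only the objective is assumed smooth, the minimax complexity is $\Theta(LD^2/\epsilon+L\sigma^2D^4/\epsilon^3)$. In that class no algorithm improves on $\epsilon^{-3}$, and acceleration is impossible. The upper bound treats the accumulated effect of non-convexity as a line integral along the path of the iterates and controls it across dyadic time scales.
\end{abstract}

\section{Introduction}

An agent with $M$ reward signals is often judged by a concave utility $f(\J^\pi)$ of its vector $\J^\pi$ of expected discounted returns. Fairness, imitation and exploration objectives take this form. The usual tool is policy gradient, and two difficulties separate it from stochastic convex optimization.

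The first is statistical. The gradient contains $\nabla f(\J^\pi)$, and substituting an empirical return gives a biased estimate. Ganesh and Aggarwal \cite{GA} controlled this bias by multi-level Monte Carlo (MLMC). Combining MLMC with natural policy gradient (NPG), they improved the sample complexity from $\tO(\epsilon^{-4})$ \cite{Bai} to $\tO(\epsilon^{-2})$.

The second is geometric. The loss $F(\theta)=-f(\J^{\pi_\theta})$ is not convex. It has \emph{hidden convexity}:
\[
F(\theta)=h(c(\theta)),
\]
where $h$ is convex and the map $c$, here the occupancy measure, is unknown to the learner. This structure underlies the global theory of reinforcement learning (RL) with general utilities \cite{Zhang20,Zhang21,BFH,Barakat25}, and it also appears in revenue management and control \cite{Chen,FHH}. NPG spends an inner loop estimating the geometry. Plain SGD ignores the geometry, and its best known general guarantee is $\tO(\epsilon^{-3})$ even with unbiased gradients. That bound is due to Fatkhullin, He and Hu \cite{FHH}, who left open whether it is tight and whether acceleration is possible. We therefore ask:
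\[
\fbox{\begin{minipage}{0.88\linewidth}\centering
Once the bias is under control, is a problem with hidden convexity as easy as a convex problem for a method that sees only stochastic gradients?
\end{minipage}}
\]
The answer depends on the curvature of $c$. If $c$ has a Lipschitz Jacobian, as it does in RL, the answer is yes, and plain SGD already attains the convex rate up to logarithms. Without such a bound the answer is no, for every algorithm.

\paragraph{Technical overview and novelty.}
Under hidden convexity, the subgradient inequality between $x$ and $y$ holds with $y-x$ replaced by $y-x+W_y(x)$, where $W_y(x)=\cO(\|x-y\|^2)$. Earlier analyses pay for this defect at every step, through weak convexity. They can then compare an iterate only with points at distance $\cO(\epsilon)$, which costs a factor $1/\epsilon$.

We sum the defects before bounding them. The sum is a discrete line integral of $W_y$ along the path of SGD, so it is governed by the area that the path sweeps out. This area is at most the sum of the quadratic variations of the path over dyadic time scales. To bound the variation at one scale, we apply the subgradient inequality with an earlier iterate as comparator. The new defect is again a line integral, and it involves only finer scales. Over $K$ iterations the recursion closes in balls of radius $1/\log^2K$, rather than $\epsilon$. A Moreau envelope of the logarithm of the optimality gap then joins the balls together.

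For the lower bound we build a function whose coordinates must be discovered one at a time. A bi-Lipschitz shear makes it increase at a controlled rate along every ray from its minimizer, and a radial rescaling then turns it into a convex quadratic.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{SGD attains the convex rate.} If the convexifying map has a Lipschitz Jacobian, projected SGD has sample complexity $\tO(\epsilon^{-2})$ (Theorem~\ref{thm:sgd}). The bound is dimension-free. It allows constraints, nonsmooth objectives and noise with only a second moment.
\item \textbf{Plain policy gradient attains $\tO(\epsilon^{-2})$.} This holds for every smooth concave utility in every tabular MDP whose initial distribution has full support (Theorem~\ref{thm:rl}). It also holds for Fisher-non-degenerate policy classes, up to their approximation errors (Theorem~\ref{thm:fnd}).
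\item \textbf{Without a curvature bound, the complexity is $\Theta(\epsilon^{-3})$.} For the smooth class of \cite{FHH} we determine the minimax complexity up to absolute constants, with and without noise (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Works}

\paragraph{Concave and general utilities.}
Zhang et al.\ \cite{Zhang20} proved global convergence with exact gradients when the occupancy map is a smooth bijection with a Lipschitz inverse. These are the structural assumptions of our Theorem~\ref{thm:sgd}. With samples, $\tO(\epsilon^{-2})$ has been reached through variance reduction with importance weights \cite{Zhang21,BFH} and through NPG \cite{GA}. For large state spaces, \cite{Barakat25} obtains $\epsilon^{-4}$ with an estimated occupancy measure.

\paragraph{Plain policy gradient.}
For a single reward and Fisher-non-degenerate policies, the known rate of plain policy gradient is $\tO(\epsilon^{-3})$ \cite{Yuan}. Momentum with extrapolation gives $\tO(\epsilon^{-2.5})$ \cite{FBKH}. The rate $\epsilon^{-2}$ uses Hessian estimates \cite{FBKH}, NPG \cite{Mondal} or variance reduction \cite{Cesani}; see \cite{Paczolay} for a recent account. To our knowledge, Theorems~\ref{thm:rl} and~\ref{thm:fnd} are new even for a single reward.

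\paragraph{Hidden convexity.}
The closest work is \cite{FHH}. Its $\tO(\epsilon^{-3})$ bounds cover smooth and weakly convex objectives. Chen et al.\ \cite{Chen} reach $\tO(\epsilon^{-2})$ for a structured map by preconditioning with an estimate of its Jacobian. If the metric induced by $c$ is the Hessian of a mirror map, gradient descent tracks mirror descent \cite{Ghai}, and this gives optimal online regret \cite{Barakat26}. We need neither access to $c$ nor such a compatibility condition. Our proof relies on the objective being fixed over time.

\paragraph{Lower bounds and borrowed tools.}
For gradient-dominated functions, \cite{Masiha} proves a stochastic lower bound of order $\epsilon^{-2}$. Yue et al.\ \cite{Yue} rule out acceleration under the Polyak--{\L}ojasiewicz condition. Neither result gives $\epsilon^{-3}$, and the latter does not supply a convexifying map. Our lower bound uses the randomly rotated chains of \cite{Carmon} and the Bernoulli masking of \cite{Arjevani}. The new part is a chain that can be convexified with the right parameters. Our upper bound draws on invexity \cite{Hanson}, comparison with earlier iterates \cite{SZ}, Moreau envelopes as potentials \cite{DD}, and subdivision arguments from Young integration \cite{Young}.

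\section{Problem Setting}

Consider a discounted MDP $(\mathcal S,\mathcal A,P,\mathbf r,\gamma,\rho)$ with vector reward $\mathbf r:\mathcal S\times\mathcal A\to[0,1]^M$ and initial distribution $\rho$. A \emph{geometric time} is an independent random integer that equals $t\ge0$ with probability $(1-\gamma)\gamma^t$. The occupancy measure $\nu^\pi$ is the law of the state--action pair at a geometric time, and
\[
\J^\pi=\tfrac{1}{1-\gamma}\,\E_{\nu^\pi}[\mathbf r(s,a)].
\]
We write $\mathbf Q^\pi$ and $\mathbf A^\pi$ for the vectors of action values and advantages. Norms are Euclidean or operator norms.

\begin{assumption}[Utility]\label{as:f}
On $[0,\frac1{1-\gamma}]^M$, the function $f$ is concave, $\|\nabla f\|\le C_f$, and $\nabla f$ is $L_f$-Lipschitz.
\end{assumption}

Policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subseteq\R^d$, and the problem is
\begin{equation}\label{eq:problem}
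\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=-f(\J^{\pi_\theta}).
\end{equation}
We abbreviate $\nu_\theta=\nu^{\pi_\theta}$ and $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. In the \emph{direct parameterization}, $\mathcal S$ and $\mathcal A$ are finite, $\pi_\theta(a|s)=\theta_{s,a}$, and $\Theta$ is a product of simplices.

\paragraph{General objectives.}
Theorems~\ref{thm:sgd} and~\ref{thm:lower} concern an arbitrary continuous $F:\Theta\to\R$. We call $g$ a subgradient of $F$ at $x$ if $F(y)\ge F(x)+\ip{g}{y-x}-o(\|y-x\|)$ as $y\to x$ in $\Theta$. We put $\Ball(x,r)=\{y\in\Theta:\|y-x\|\le r\}$.

\section{Algorithm}

\subsection{Policy Update}

The method is projected SGD, run for $K\ge2$ steps from any $\theta_0\in\Theta$:
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\Pi_\Theta(\theta_k-\alpha\hat g_k).
\end{equation}
We write $\E_k$ for expectation given everything that precedes the draw of $\hat g_k$. Each upper bound below specifies three constants $G,D,\beta>0$, and the step size is
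\begin{equation}\label{eq:step}
\alpha=\frac{\bar r}{G\sqrt K},\qquad
\bar r=\min\Big\{D,\frac1{128\,\beta\Lambda^2}\Big\},\qquad
\Lambda=\lceil\log_2K\rceil+1 .
\end{equation}

\subsection{Estimating the Policy Gradient}

For problem \eqref{eq:problem}, the policy gradient theorem gives
\[
\nabla F(\theta)=-\tfrac1{1-\gamma}\,\E_{\nu_\theta}\big[\ip{\nabla f(\J^{\pi_\theta})}{\mathbf Q^{\pi_\theta}(s,a)}\,\psi_\theta(s,a)\big].
\]
We estimate $\nabla f(\J^{\pi_\theta})$ by truncated MLMC, following \cite{GA,BG}. Let $\widehat\J_n$ be the average of the first $n$ terms of an i.i.d.\ sequence of vectors $\mathbf r(s,a)/(1-\gamma)$ with $(s,a)\sim\nu_\theta$. Draw a level $q\ge1$ with probability $2^{-q}$ and set
\begin{equation}\label{eq:mlmc}
\hat p=\nabla f(\widehat\J_1)+\one\{q\le\Lambda\}\,2^q\big(\nabla f(\widehat\J_{2^q})-\nabla f(\widehat\J_{2^{q-1}})\big).
\end{equation}
For linear $f$ this step is unnecessary, and Algorithm~\ref{alg} is REINFORCE with one rollout per update.

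\begin{algorithm}[h]
\caption{Plain Policy Gradient for a Concave Utility}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,\dots,K-1$}
\State Compute $\hat p$ from \eqref{eq:mlmc} with rollouts of $\pi_{\theta_k}$
\State In a fresh rollout, run $\pi_{\theta_k}$ for a geometric time to reach $(s,a)$
\State Continue from $(s,a)$ for a second geometric time to reach $(s',a')$
\State $\hat g_k\gets-(1-\gamma)^{-2}\ip{\hat p}{\mathbf r(s',a')}\,\psi_{\theta_k}(s,a)$
\State $\theta_{k+1}\gets\Pi_\Theta(\theta_k-\alpha\hat g_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

In the direct parameterization the score is unbounded. There we draw the action $a$ in line~3 uniformly, and we replace $\psi_{\theta_k}(s,a)$ by $|\mathcal A|$ times the coordinate vector of $(s,a)$.

\begin{lemma}[Gradient Estimator]\label{lem:est}
Let Assumption~\ref{as:f} hold. Suppose that $\|\psi_\theta\|\le G_1$, or that the parameterization is direct and $G_1=|\mathcal A|$. Put $\sigma_r=\sqrt M/(1-\gamma)$ and
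\[
G=\frac{G_1\sigma_r}{1-\gamma}\sqrt{2C_f^2+2\Lambda L_f^2\sigma_r^2}.
\]
Then $\|\nabla F\|\le G$, $\E_k\|\hat g_k\|^2\le G^2$ and $\|\E_k\hat g_k-\nabla F(\theta_k)\|\le G/\sqrt K$. One iteration uses $\cO(\Lambda/(1-\gamma))$ transitions in expectation.
\end{lemma}

\section{Main Results}

\subsection{Assumptions}

\begin{assumption}[Hidden Convexity]\label{as:hc}
The set $\Theta$ is compact and $F=h\circ c$. Here $c$ maps $\Theta$ onto a convex subset of a Euclidean space, and $h$ is convex on that subset. For some $\mu_c,D>0$,
\[
\|c(x)-c(y)\|\ge\mu_c\|x-y\|\quad\text{for all }x,y\in\Theta,\qquad \operatorname{diam}c(\Theta)\le\mu_cD .
\]
\end{assumption}

\begin{assumption}[Bounded Curvature]\label{as:curv}
The map $c$ is differentiable along the affine hull of $\Theta$, and its Jacobian $c'$ is $L_c$-Lipschitz on $\Theta$.
\end{assumption}

The next assumption is an alternative to the previous two. Define the Fisher matrix, the scalarized advantage and the compatible residual by
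\[
\cI_\theta=\E_{\nu_\theta}[\psi_\theta\psi_\theta^\top],\qquad
A_\theta=\ip{\nabla f(\J^{\pi_\theta})}{\mathbf A^{\pi_\theta}},\qquad
\xi_\theta=A_\theta-\psi_\theta^\top\cI_\theta^{-1}\E_{\nu_\theta}[A_\theta\psi_\theta].
\]

\begin{assumption}[Fisher-Non-Degenerate Policies]\label{as:fnd}
We have $\Theta=\R^d$, and $\log\pi_\theta(a|s)$ is twice continuously differentiable in $\theta$. For an optimal policy $\pi^*$, some $\mu>0$ and all $\theta$,
\[
\|\psi_\theta\|\le G_1,\quad\|\nabla_\theta\psi_\theta\|\le G_2,\quad\cI_\theta\succeq\mu I,\quad
\E_{\nu^{\pi^*}}[\xi_\theta^2]\le\varepsilon_{\rm bias},\quad\E_{\nu_\theta}[\xi_\theta^2]\le\varepsilon_{\rm app}.
\]
\end{assumption}

\paragraph{Discussion of assumptions.}
Assumption~\ref{as:hc} defines the class studied in \cite{FHH}. Assumption~\ref{as:curv} accompanies it in the original work on general utilities \cite{Zhang20}. The learner never evaluates $c$, $c'$ or $h$, and $h$ need not be smooth. The first four bounds in Assumption~\ref{as:fnd} are those used in \cite{GA}. The fifth measures the same regression error on-policy, in the spirit of the approximation error of \cite{AKLM}. Both errors vanish when the scores represent the advantage exactly.

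\subsection{Main Theorems}

\begin{theorem}[SGD under Hidden Convexity]\label{thm:sgd}
Let Assumptions~\ref{as:hc} and~\ref{as:curv} hold, and let $F$ be $G$-Lipschitz. Suppose that $\E_k\|\hat g_k\|^2\le G^2$ and that $\E_k\hat g_k$ is within distance $b$ of a subgradient of $F$ at $\theta_k$. Run \eqref{eq:sgd} with the step size \eqref{eq:step} and $\beta=4L_c/\mu_c$. Then, for an absolute constant $C$,
\[
\frac1K\sum_{k=0}^{K-1}\E F(\theta_k)-\min_\Theta F\ \le\ C\,(1+\beta D)\,\frac{GD\log^3K}{\sqrt K}+64Db .
\]
\end{theorem}

With $b=0$, a uniformly chosen iterate is thus $\epsilon$-optimal in expectation after $\tO((1+\beta D)^2G^2D^2/\epsilon^2)$ steps. Convex problems, for which $c$ is the identity, already require $\Omega(G^2D^2/\epsilon^2)$ oracle calls \cite{NY}. The exponent of $\epsilon$ is therefore optimal.

\begin{theorem}[Plain Policy Gradient]\label{thm:rl}
In the setting of Lemma~\ref{lem:est}, suppose that \eqref{eq:problem} satisfies Assumptions~\ref{as:hc} and~\ref{as:curv}. Then Algorithm~\ref{alg}, with $\beta=4L_c/\mu_c$ and a suitable $K$, achieves
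\[
\max_{\theta\in\Theta}f(\J^{\pi_\theta})-\frac1K\sum_{k=0}^{K-1}\E f(\J^{\pi_{\theta_k}})\le\epsilon
\]
using $\tO(\epsilon^{-2})$ transitions in expectation. Both assumptions hold for the direct parameterization of every finite MDP with $\rho_{\min}=\min_s\rho(s)>0$. The hidden factor is then polynomial in $|\mathcal A|$, $M$, $C_f$, $L_f$, $1/(1-\gamma)$ and $1/\rho_{\min}$.
\end{theorem}

\begin{theorem}[General Parameterization]\label{thm:fnd}
Let Assumptions~\ref{as:f} and~\ref{as:fnd} hold. Run Algorithm~\ref{alg} with $G$ from Lemma~\ref{lem:est}, $D=G_1/\mu$ and $\beta=6G_1(G_1^2+2G_2)/(\mu\sqrt{1-\gamma})$. Then
\[
f(\J^{\pi^*})-\frac1K\sum_{k=0}^{K-1}\E f(\J^{\pi_{\theta_k}})\le\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}+\frac{96\,G_1^2\sqrt{\varepsilon_{\rm app}}}{\mu(1-\gamma)^{3/2}}+\tO\Big(\frac{(1+\beta D)GD}{\sqrt K}\Big).
\]
Hence $\tO(\epsilon^{-2})$ expected transitions make the last term at most $\epsilon$.
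\end{theorem}

The term with $\varepsilon_{\rm app}$ is absent from the NPG bound of \cite{GA} and from the $\epsilon^{-3}$ bound of \cite{Yuan}. Our last theorem shows that smoothness of $F$ cannot replace Assumption~\ref{as:curv}.

\begin{theorem}[Complexity without a Curvature Bound]\label{thm:lower}
There is an absolute constant $C$ such that the following holds for $L,D>0$, $\sigma\ge0$ and $0<\epsilon\le LD^2/C$. Consider functions with an $L$-Lipschitz gradient that satisfy Assumption~\ref{as:hc} with parameter $D$. They are accessed through an unbiased gradient oracle of variance at most $\sigma^2$. Put
\[
K^*=\frac{LD^2}{\epsilon}+\frac{L\sigma^2D^4}{\epsilon^3}.
\]
\begin{itemize}
\item[(i)] There are a dimension $d$ and a ball $\Theta\subset\R^d$ with the following property. Every randomized algorithm that makes at most $K^*/C$ queries in $\Theta$ and outputs $\hat\theta\in\Theta$ has $\E F(\hat\theta)-\min_\Theta F>\epsilon$ on some instance. In this instance $h$ is a convex quadratic and $\|\nabla F\|^2\le CL\epsilon$ on $\Theta$.
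\item[(ii)] Mini-batch projected SGD has expected gap at most $\epsilon$ after $CK^*$ queries on every instance.
\end{itemize}
\end{theorem}

Part (ii) is known up to a logarithm \cite{FHH}, and part (i) is the contribution. For $\sigma=0$, it rules out the accelerated rate $\sqrt{LD^2/\epsilon}$. For $\sigma^2\ge L\epsilon$, the hard oracle has second moment $\cO(\sigma^2)$. It then meets every hypothesis of Theorem~\ref{thm:sgd} other than Assumption~\ref{as:curv}, with $G=\cO(\sigma)$.

\section{Convergence Analysis of Plain Stochastic Gradient Descent}

\subsection{Proof Overview}

We isolate three conditions that imply the rate $\tO(K^{-1/2})$ (Lemma~\ref{lem:frame}). The proof starts from a one-step inequality, which differs from the convex one by a single term (Lemma~\ref{lem:step}). A deterministic estimate bounds sums of these terms (Lemma~\ref{lem:area}). Together, the two show that SGD behaves as on a convex function until it leaves a ball of radius at most $\bar r/2$ (Lemma~\ref{lem:exit}). Appendix~\ref{app:upper} verifies the three conditions for Theorems~\ref{thm:sgd}--\ref{thm:fnd}. The lower bound is proved separately in Appendix~\ref{app:lower}.

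\subsection{Convergence Framework}

Let $F$ be continuous on the closed convex set $\Theta$. Fix a level $F^\star$ and write $\Delta=F-F^\star$, which may take negative values. Suppose that $\Delta\le\Delta_{\max}$ for some $\Delta_{\max}\ge0$. The conditions involve a further constant $\zeta\ge0$.
\begin{itemize}
\item[(C1)] If $\Delta(x)>0$ and $0<r\le D$, then some $y\in\Ball(x,r)$ has $\Delta(y)\le(1-\frac r{2D})\Delta(x)$.
\item[(C2)] For $x,y\in\Theta$ with $\|x-y\|\le1/\beta$, there is a vector
\[
V(x,y)=y-x+W_y(x),
\]
measurable in $(x,y)$, in the tangent cone of $\Theta$ at $x$. Moreover $W_y(y)=0$, and $W_y$ is $\beta r$-Lipschitz on $\Ball(y,r)$ for every $r\le1/\beta$.
\item[(C3)] We have $\E_k\|\hat g_k\|^2\le G^2$ and, for all $y\in\Ball(\theta_k,1/\beta)$,
\[
\ip{\E_k\hat g_k}{V(\theta_k,y)}\le F(y)-F(\theta_k)+\zeta\|y-\theta_k\|.
\]
\end{itemize}
Condition (C2) gives $\|W_y(x)\|\le\beta\|x-y\|^2$. It also makes $V(\cdot,y)$ $2$-Lipschitz on $\Ball(y,1/\beta)$, so $\|V(x,y)\|\le2\|x-y\|$. In particular, a gradient bias of norm $b$ adds at most $2b$ to $\zeta$.

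\begin{lemma}[General Framework]\label{lem:frame}
Under (C1)--(C3), the iteration \eqref{eq:sgd} with step size \eqref{eq:step} satisfies
\[
\frac1K\sum_{k=0}^{K-1}\E\Delta(\theta_k)\le32D\zeta+97\,\ell\,\frac{D}{\bar r}\,\frac{GD}{\sqrt K},
\qquad \ell=\log\Big(e+\frac{\Delta_{\max}\sqrt K}{GD}\Big).
\]
\end{lemma}

\subsection{Non-Convexity as a Line Integral}

\begin{lemma}[One Step]\label{lem:step}
Assume (C2) and (C3). Let $z\in\Ball(\theta_k,\frac1{2\beta})$ be determined before $\hat g_k$ is drawn. Then
\begin{align*}
\E_k\|\theta_{k+1}-z\|^2\le{}&\|\theta_k-z\|^2+2\alpha\big(F(z)-F(\theta_k)+\zeta\|z-\theta_k\|\big)+3\alpha^2G^2\\
&+2\,\E_k\ip{\theta_{k+1}-\theta_k}{W_z(\theta_k)}.
\end{align*}
\end{lemma}

\begin{proof}
Put $\delta=\theta_{k+1}-\theta_k$, $n=-\alpha\hat g_k-\delta$ and $V=V(\theta_k,z)$. The vector $n$ is normal to $\Theta$ at $\theta_{k+1}$. Hence $\ip n\delta\ge0$ and $\|n\|^2+\|\delta\|^2\le\alpha^2\|\hat g_k\|^2$.

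We claim that $\ip nV\le2\|n\|\|\delta\|$. If $\|\delta\|\ge\|\theta_k-z\|$, this follows from $\|V\|\le2\|\theta_k-z\|$. Otherwise $\theta_{k+1}\in\Ball(z,1/\beta)$. Then $\ip n{V(\theta_{k+1},z)}\le0$ and $\|V-V(\theta_{k+1},z)\|\le2\|\delta\|$, which gives the claim. Therefore
\begin{align*}
\|\theta_{k+1}-z\|^2-\|\theta_k-z\|^2-2\ip\delta{W_z(\theta_k)}
&=\|\delta\|^2-2\ip\delta V=\|\delta\|^2+2\ip nV+2\alpha\ip{\hat g_k}V\\
&\le3\alpha^2\|\hat g_k\|^2+2\alpha\ip{\hat g_k}V .
\end{align*}
Take $\E_k$ and apply (C3).
\end{proof}

The last term in Lemma~\ref{lem:step} is of first order in $\alpha$, so we must use cancellation between steps. Let $x_0,x_1,\dots$ be a sequence that is constant from an index $\tau$ on. For an integer interval $I=[u,u+2^j)$, define
\[
\delta_I=x_{u+2^j}-x_u,\qquad\Sigma(I)=\sum_{I'}\|\delta_{I'}\|^2,
\]
where $I'$ ranges over the intervals obtained by halving $I$ one or more times. Thus $\Sigma(I)=0$ when $j=0$.

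\begin{lemma}[Area Bound]\label{lem:area}
If $u<\tau$ and $W$ is $\lambda$-Lipschitz on $\{x_k:k<\tau\}$, then
\[
\sum_{k\in I,\ k<\tau}\ip{x_{k+1}-x_k}{W(x_k)}\le\ip{\delta_I}{W(x_u)}+\frac\lambda2\,\Sigma(I).
\]
\end{lemma}

\begin{proof}
We use induction on $j$, with equality for $j=0$. Let $I^-$ and $I^+$ be the halves of $I$, and let $v$ be the first index of $I^+$. If $v\ge\tau$, then $\delta_I=\delta_{I^-}$ and the bound for $I^-$ suffices. Otherwise add the bounds for the two halves, and use
\[
\ip{\delta_{I^+}}{W(x_v)-W(x_u)}\le\lambda\|\delta_{I^+}\|\|\delta_{I^-}\|\le\tfrac\lambda2\big(\|\delta_{I^-}\|^2+\|\delta_{I^+}\|^2\big).\qedhere
\]
\end{proof}

\subsection{Convex Behavior until an Exit Time}

\begin{lemma}[Local Regret]\label{lem:exit}
Assume (C2) and (C3). Let $y\in\Theta$ with $r=\|y-\theta_0\|\in(0,\bar r]$. Suppose that $F(x)-F(y)\ge8\zeta r$ for all $x\in\Theta$ with $\|x-\theta_0\|<r/2$. For $1\le n\le K$, let $\tau$ be the smaller of $n$ and the first $k$ with $\|\theta_k-\theta_0\|\ge r/2$. Then
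\[
\E\|\theta_\tau-y\|^2\le r^2-\alpha\,\E\sum_{k<\tau}\big(F(\theta_k)-F(y)\big)+4\alpha^2G^2\,\E\tau+r^2\,\Pr\big(\|\theta_\tau-\theta_0\|<r/2\big).
\]
\end{lemma}

Apart from constants and the last term, this is the regret inequality of convex SGD. The last term arises only when the iterations run out before an exit, so it is paid once in the whole run. The proof is in Appendix~\ref{app:exit}, and Appendix~\ref{app:frame} deduces Lemma~\ref{lem:frame}. Table~\ref{tab} summarizes the consequences.

\begin{table}[h]
\centering
\caption{Dependence of the sample complexity on $\epsilon$. The last row is up to approximation errors, and its earlier bound concerns a single reward.}\label{tab}
\smallskip
\begin{tabular}{llcc}
\toprule
Setting & Method & Earlier & This paper\\
\midrule
Hidden convexity, smooth map $c$ & plain SGD & $\tO(\epsilon^{-3})$ \cite{FHH} & $\widetilde\Theta(\epsilon^{-2})$\\
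Hidden convexity, smooth objective $F$ & best possible & $\tO(\epsilon^{-3})$ \cite{FHH} & $\Theta(\epsilon^{-3})$\\
Fisher-non-degenerate policies & plain policy gradient & $\tO(\epsilon^{-3})$ \cite{Yuan} & $\tO(\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The sample complexity of hidden convexity has exponent $2$ when the convexifying map has bounded curvature, and exponent $3$ when only the objective is smooth. SGD attains both. Concave multi-objective RL falls in the first case, so plain policy gradient is order-optimal once its bias is controlled. Our guarantees concern the average over iterates, and we have not optimized the dependence on the curvature or the horizon. We also do not know whether the term $\varepsilon_{\rm app}$ in Theorem~\ref{thm:fnd} is necessary.

\appendix

\section{Proof of Lemma~\ref{lem:est}}

We have $\hat g_k=-\widehat B\hat p$ with $\widehat B=(1-\gamma)^{-2}\psi_{\theta_k}(s,a)\,\mathbf r(s',a')^\top$. Given the past, $\widehat B$ is independent of $\hat p$, and $\|\widehat B\|\le G_1\sigma_r/(1-\gamma)$. Since $\E[\mathbf r(s',a')\mid s,a]=(1-\gamma)\mathbf Q^{\pi_{\theta_k}}(s,a)$, the policy gradient theorem gives
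\[
\nabla F(\theta_k)=-\E_k[\widehat B]\,\nabla f(\J^{\pi_{\theta_k}}).
\]
The same identity holds in the direct parameterization, where $\partial\J^{\pi_\theta}/\partial\theta_{s,a}$ equals $\mathbf Q^{\pi_\theta}(s,a)/(1-\gamma)$ times the mass of $s$ under $\nu_\theta$.

By telescoping, $\E_k\hat p=\E_k\nabla f(\widehat\J_{2^\Lambda})$. This is within $L_f\sigma_r/\sqrt K$ of $\nabla f(\J^{\pi_{\theta_k}})$. For a fixed level $q$ we have $\E_k\|\widehat\J_{2^q}-\widehat\J_{2^{q-1}}\|^2\le\sigma_r^22^{-q}$, so
\[
\E_k\|\hat p\|^2\le2C_f^2+2\sum_{q=1}^\Lambda2^{-q}\,4^q\,L_f^2\sigma_r^2\,2^{-q}=2C_f^2+2\Lambda L_f^2\sigma_r^2.
\]
The three bounds follow. Computing $\hat p$ takes at most $\Lambda+1$ rollouts in expectation, each of mean length $1/(1-\gamma)$. \qed

\section{Proof of Lemma~\ref{lem:exit}}\label{app:exit}

We use the notation $\delta_I$, $\Sigma(I)$ for the stopped path $x_k=\theta_{\min(k,\tau)}$. Put
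\[
e_k=\big(F(\theta_k)-F(y)\big)\one\{k<\tau\},\qquad
\mathcal R=\alpha\,\E\sum_ke_k,\qquad
\mathcal N=\alpha^2G^2\,\E\tau .
\]
By hypothesis, $e_k\ge8\zeta r\ge0$ for $k<\tau$. The quadratic variation at scale $2^j$, averaged over shifts, is
\[
Q_j=2^{-j}\sum_{u\ge0}\E\|x_{u+2^j}-x_u\|^2 .
\]
It is finite because $\tau\le K$ and the steps have finite second moments. For $i<j$, a given interval of length $2^i$ appears in $\Sigma([u,u+2^j))$ for at most $2^{j-i}$ values of $u$. Hence
\begin{equation}\label{eq:count}
2^{-j}\sum_{u\ge0}\E\,\Sigma\big([u,u+2^j)\big)\le\sum_{i<j}Q_i .
\end{equation}
We use $\beta r\Lambda^2\le1/128$ throughout.

\paragraph{Bounding the variation at every scale.}
Fix $I=[u,u+2^j)$. On the event $\{u<\tau\}$, apply Lemma~\ref{lem:step} with $z=\theta_u$ at each $k\in I$ with $k<\tau$. The events $\{k<\tau\}$ are determined before $\hat g_k$ is drawn. All iterates before time $\tau$ lie within $r$ of $\theta_u$, so
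\[
F(\theta_u)-F(\theta_k)+\zeta\|\theta_u-\theta_k\|\le e_u-e_k+\zeta r\le e_u .
\]
On these iterates $W_{\theta_u}$ is $\beta r$-Lipschitz, and it vanishes at $\theta_u$. Summing over $k$ and applying Lemma~\ref{lem:area} gives
\[
\E\|\delta_I\|^2\le2^j\big(2\alpha\,\E e_u+3\alpha^2G^2\Pr(u<\tau)\big)+\beta r\,\E\Sigma(I).
\]
Now sum over $u\ge0$, divide by $2^j$ and use \eqref{eq:count}:
\[
Q_j\le2\mathcal R+3\mathcal N+\beta r\sum_{i<j}Q_i .
\]
Since $\beta r\Lambda\le1/2$, induction on $j$ yields
\begin{equation}\label{eq:Q}
Q_j\le\bar Q:=4\mathcal R+6\mathcal N\qquad(0\le j<\Lambda).
\end{equation}

\paragraph{Comparing with $y$.}
For $k<\tau$ we have $\|\theta_k-y\|\le3r/2$, and so $\zeta\|\theta_k-y\|\le e_k/4$. Lemma~\ref{lem:step} with $z=y$ gives
\begin{equation}\label{eq:y}
\E\|\theta_\tau-y\|^2\le r^2-\tfrac32\mathcal R+3\mathcal N+2\,\E Y,\qquad
Y=\sum_{k<\tau}\ip{x_{k+1}-x_k}{W_y(x_k)}.
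\end{equation}
On the iterates before time $\tau$, the map $W_y$ is $2\beta r$-Lipschitz and has norm at most $3\beta r^2$.

\paragraph{Bounding the line integral $Y$.}
Since \eqref{eq:Q} controls averages over shifts, we partition time at random. Let $b_0,\dots,b_{\Lambda-2}$ be fair bits, independent of each other and of the run, and let $b_{\Lambda-1}=1$. Put $u_j=\sum_{i<j}b_i2^i$ and, for $j<\Lambda$, $I_j=[u_j,u_j+2^j)$. The intervals $I_j$ with $b_j=1$ partition $[0,u_\Lambda)$, and $u_\Lambda\ge2^{\Lambda-1}\ge K$. For $j<\Lambda$, the index $u_j$ is uniform on $[0,2^j)$. So \eqref{eq:count} and \eqref{eq:Q} give
\[
\E\|\delta_{I_j}\|^2\le\bar Q,\qquad\E\Sigma(I_j)\le j\bar Q .
\]
Let $Z=\sum_{j<\Lambda}\|\delta_{I_j}\|$. Then $Z\ge\|\theta_\tau-\theta_0\|$ and $\E Z^2\le\Lambda^2\bar Q$. Apply Lemma~\ref{lem:area} to each interval of the partition that starts before $\tau$:
\[
Y\le3\beta r^2Z+\beta r\sum_{j<\Lambda}\Sigma(I_j).
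\]
We also have $rZ\le2Z^2+\frac12r^2\one\{Z<r/2\}$. With $p=\Pr(\|\theta_\tau-\theta_0\|<r/2)$, it follows that
\[
2\,\E Y\le13\,\beta r\Lambda^2\bar Q+3\beta r^3p\le\tfrac12\mathcal R+\mathcal N+r^2p .
\]
Substituting this into \eqref{eq:y} proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}

Put $\epsilon_0=32D\zeta+GD/\sqrt K$ and $\kappa=\bar r^2/\ell\le D^2$. Define
\[
\phi(y)=\log\max\{1,\Delta(y)/\epsilon_0\}\in[0,\ell],\qquad
\mathcal M(x)=\min_{y\in\Theta}\big\{\kappa\phi(y)+\|x-y\|^2\big\}\in[0,\bar r^2].
\]

\paragraph{Choosing the comparator.}
Given $x$, let $r\le\bar r$ be the distance from $x$ to a point attaining $\mathcal M(x)$. Let $y$ minimize $F$ on $\Ball(x,r)$. Since $\phi$ is a nondecreasing function of $F$, the point $y$ also attains $\mathcal M(x)$, and $\|x-y\|=r$. These choices can be made measurably in $x$. We claim that
\begin{equation}\label{eq:far}
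\Delta(y)>\epsilon_0\quad\Longrightarrow\quad r\ge\frac{\kappa}{4D}.
\end{equation}
Indeed, for small $t>0$, (C1) gives a point within $t$ of $y$ at which $\phi$ is smaller by at least $t/(2D)$. Minimality of $y$ forces $\kappa t/(2D)\le(r+t)^2-r^2$. Letting $t\to0$ proves \eqref{eq:far}.

Suppose that $r>0$, and let $x'\in\Theta$ with $\|x'-x\|<r/2$. Minimality gives $\phi(x')>\phi(y)\ge0$, so $\Delta(x')>\epsilon_0$. The ball $\Ball(x',r/2)$ lies inside $\Ball(x,r)$. Applying (C1) at $x'$ with radius $r/2$ therefore gives
\begin{equation}\label{eq:gap1}
F(x')-F(y)\ge\frac r{4D}\,\Delta(x')\ge8\zeta r .
\end{equation}
Moreover,
\begin{equation}\label{eq:gap2}
F(x')-F(y)\ge\frac\kappa{16D^2}\big(\Delta(x')-\epsilon_0\big).
\end{equation}
If $\Delta(y)\le\epsilon_0$, this holds because $\kappa\le D^2$. Otherwise it follows from \eqref{eq:far} and \eqref{eq:gap1}.

\paragraph{Summing over blocks.}
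We split the run into consecutive blocks. A block that starts at time $u<K$ takes the pair $(r,y)$ attached to $x=\theta_u$. It ends at the first time $v>u$ such that $\|\theta_v-\theta_u\|\ge r/2$ or $v=K$. We claim that
\begin{equation}\label{eq:block}
\E_u\Big[\mathcal M(\theta_v)-\mathcal M(\theta_u)+\frac{\alpha\kappa}{16D^2}\sum_{k=u}^{v-1}\big(\Delta(\theta_k)-\epsilon_0\big)\Big]
\le\E_u\big[4\alpha^2G^2(v-u)+\bar r^2\one\{v=K\}\big].
\end{equation}
In all cases $\mathcal M(\theta_v)-\mathcal M(\theta_u)\le\|\theta_v-y\|^2-r^2$. If $r>0$, then \eqref{eq:gap1} lets us apply Lemma~\ref{lem:exit} conditionally on the history at time $u$, and \eqref{eq:gap2} gives \eqref{eq:block}. If $r=0$, then $v=u+1$ and $\E_u\|\theta_v-y\|^2\le\alpha^2G^2$. Also $\Delta(\theta_u)\le\epsilon_0$ by \eqref{eq:far}, so \eqref{eq:block} holds again.

There are at most $K$ blocks, and exactly one ends at time $K$. Sum \eqref{eq:block} over the blocks and take expectations. Since $\alpha^2G^2K=\bar r^2$,
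\[
\frac{\alpha\kappa}{16D^2}\sum_{k=0}^{K-1}\big(\E\Delta(\theta_k)-\epsilon_0\big)\le\mathcal M(\theta_0)+4\alpha^2G^2K+\bar r^2\le6\bar r^2 .
\]
The average gap is thus at most $\epsilon_0+96\ell D^2/(\alpha K)$. This implies the lemma, because $\ell D/\bar r\ge1$. \qed

\section{Proof of Theorems~\ref{thm:sgd}, \ref{thm:rl} and~\ref{thm:fnd}}\label{app:upper}

We verify the Lipschitz condition in (C2) through the following observation.

\begin{lemma}\label{lem:quot}
Let $W(x)=B(x)^{-1}T(x)$, where the invertible linear maps $B(x)$ are $L_1$-Lipschitz in $x$ and $\|B(x)^{-1}\|\le1/\mu_1$. Suppose that $T(y)=0$ and that $T$ is $L_1r$-Lipschitz on $\Ball(y,r)$. If $r\le\mu_1/L_1$, then $W$ is $(2L_1r/\mu_1)$-Lipschitz on $\Ball(y,r)$.
\end{lemma}

\begin{proof}
On this ball $\|T\|\le L_1r^2$, and $B^{-1}$ is $(L_1/\mu_1^2)$-Lipschitz. So $W$ has Lipschitz constant at most $L_1r/\mu_1+(L_1r/\mu_1)^2$.
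\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}

Let $F^\star=\min_\Theta F$. Since $\operatorname{diam}\Theta\le D$, we may take $\Delta_{\max}=GD$. For $x,y\in\Theta$ and $t\in[0,1]$, the point $x(t)=c^{-1}\big((1-t)c(x)+tc(y)\big)$ lies in $\Theta$ and satisfies
\begin{equation}\label{eq:geo}
\|x(t)-x\|\le tD,\qquad F(x(t))\le(1-t)F(x)+tF(y).
\end{equation}
Taking $y$ to be a minimizer and $t=r/D$ gives (C1).

Let $E_1$ and $E_2$ be the linear spaces parallel to the affine hulls of $\Theta$ and $c(\Theta)$. The Jacobian $c'(x)$ maps $E_1$ into $E_2$ and satisfies $\|c'(x)v\|\ge\mu_c\|v\|$. This holds in the relative interior of $\Theta$, and hence everywhere by continuity. A Lipschitz map does not increase Hausdorff dimension, and $c(\Theta)$ is convex, so $\dim E_2\le\dim E_1$. Thus $c'(x):E_1\to E_2$ is invertible. Define
\[
V(x,y)=c'(x)^{-1}\big(c(y)-c(x)\big).
\]
By \eqref{eq:geo}, $t(c(y)-c(x))=c'(x)(x(t)-x)+\cO(t^2)$. Hence $(x(t)-x)/t\to V(x,y)$ as $t\to0$, and $V(x,y)$ lies in the tangent cone. The same limit and \eqref{eq:geo} give $\ip g{V(x,y)}\le F(y)-F(x)$ for every subgradient $g$ at $x$.

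Next, $W_y(x)=c'(x)^{-1}T(x)$ with $T(x)=c(y)-c(x)-c'(x)(y-x)$. For $x,z\in\Ball(y,r)$,
\[
T(x)-T(z)=\big[c(z)-c(x)-c'(x)(z-x)\big]+\big(c'(z)-c'(x)\big)(y-z).
\]
The norm of the right side is at most $\frac12L_c\|x-z\|^2+L_cr\|x-z\|\le2L_cr\|x-z\|$. Lemma~\ref{lem:quot} with $L_1=2L_c$ gives (C2) with $\beta=4L_c/\mu_c$. Condition (C3) then holds with $\zeta=2b$.

The theorem follows from Lemma~\ref{lem:frame}, since $D/\bar r\le1+128\beta D\Lambda^2$ and $\ell=\log(e+\sqrt K)$. \qed

\subsection{Proof of Theorem~\ref{thm:rl}}

By Lemma~\ref{lem:est}, Theorem~\ref{thm:sgd} applies with $b=G/\sqrt K$. So $K=\tO(\epsilon^{-2})$ iterations suffice, and they use $\cO(K\Lambda/(1-\gamma))$ transitions in expectation.

For the direct parameterization, let $c(\theta)=\nu_\theta$ and $h(\nu)=-f(\E_\nu[\mathbf r]/(1-\gamma))$. The function $h$ is convex. The image of $c$ is the occupancy polytope, which is convex and has diameter at most $\sqrt2$. On this polytope $\sum_a\nu(s,a)\ge(1-\gamma)\rho_{\min}$, and the inverse of $c$ is
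\[
\theta_{s,a}=\frac{\nu(s,a)}{\sum_{a'}\nu(s,a')}.
\]
Its Jacobian is block diagonal, with norm at most $(1+\sqrt{|\mathcal A|})/((1-\gamma)\rho_{\min})$. Assumption~\ref{as:hc} therefore holds with $\mu_c=(1-\gamma)\rho_{\min}/(2\sqrt{|\mathcal A|})$ and $D=\sqrt2/\mu_c$.

For any scalar reward with values in $[0,1]$, the return in the direct parameterization has a $2\gamma|\mathcal A|/(1-\gamma)^3$-Lipschitz gradient \cite{AKLM}. Apply this to the positive and negative parts of an arbitrary unit vector of rewards, and multiply by $1-\gamma$. This gives Assumption~\ref{as:curv} with $L_c=4|\mathcal A|/(1-\gamma)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:fnd}}

We have $\E_{\nu_\theta}[A_\theta\psi_\theta]=-(1-\gamma)\nabla F(\theta)$. Concavity of $f$ and the performance difference identity give, for every policy $\pi$,
\begin{equation}\label{eq:pd}
f(\J^\pi)+F(\theta)\le\frac{\E_{\nu^\pi}A_\theta}{1-\gamma}
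=-\ip{\nabla F(\theta)}{\cI_\theta^{-1}\E_{\nu^\pi}\psi_\theta}+\frac{\E_{\nu^\pi}\xi_\theta}{1-\gamma}.
\end{equation}

\paragraph{Condition (C1).}
Set $F^\star=-f(\J^{\pi^*})+\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$ and $\Delta_{\max}=C_f\sigma_r$. With $\pi=\pi^*$, inequality \eqref{eq:pd} gives $\Delta\le D\|\nabla F\|$. Let $\Delta(x)>0$ and $0<r\le D$, and let $y$ minimize $\Delta(y)+\frac{\Delta(x)}{2D}\|y-x\|$ on $\Ball(x,r)$. If $\|y-x\|=r$, comparison with $x$ gives (C1). Otherwise $\|\nabla F(y)\|\le\Delta(x)/(2D)$. Then $\Delta(y)\le\Delta(x)/2$, and (C1) holds again.

\paragraph{Change of occupancy measure.}
Let $L_\nu=3G_1/\sqrt{1-\gamma}$, suppose that $L_\nu\|x-y\|\le1$, and put $t=G_1\|x-y\|$. The ratio $\pi_y/\pi_x$ lies in $[e^{-t},e^t]$. In each state, the $\chi^2$-divergence between the action distributions is therefore at most $(e^t-1)^2\le q:=4t^2\le(1-\gamma)/2$. A trajectory stopped at a geometric time $n$ contains $n+1$ actions. By data processing,
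\[
\chi^2(\nu_y\|\nu_x)\le\E(1+q)^{n+1}-1=\frac q{1-\gamma-\gamma q}\le L_\nu^2\|x-y\|^2 .
\]
By subdividing segments, we get $\|\nu_x-\nu_y\|_1\le L_\nu\|x-y\|$ for all $x,y$.

\paragraph{Condition (C2).}
Define $V(x,y)=\cI_x^{-1}\E_{\nu_y}\psi_x$. Then $W_y(x)=\cI_x^{-1}T(x)$, where
\[
T(x)=\E_{\nu_y}\psi_x-\cI_x(y-x),\qquad T(y)=0.
\]
The Fisher matrix is Lipschitz with constant $L_\cI=2G_1G_2+G_1^2L_\nu$. Since $\E_{\nu_x}\nabla\psi_x=-\cI_x$, we have $\|\E_{\nu_y}\nabla\psi_x+\cI_x\|\le G_2L_\nu\|x-y\|$. Along a unit-speed segment in $\Ball(y,r)$, almost everywhere,
\[
\dot T=\big(\E_{\nu_y}\nabla\psi_x+\cI_x\big)\dot x-\dot\cI_x(y-x),\qquad\|\dot T\|\le(G_2L_\nu+L_\cI)\,r .
\]
Lemma~\ref{lem:quot} applies with $L_1=L_\nu(G_1^2+2G_2)\ge G_2L_\nu+L_\cI$. It gives (C2) with the stated value $\beta=2L_1/\mu$.

\paragraph{Condition (C3).}
We have $\beta\ge L_\nu$, because $\mu\le G_1^2$. Also $\E_{\nu_x}\xi_x=0$. For $\|x-y\|\le1/\beta$, the Cauchy--Schwarz inequality therefore gives $|\E_{\nu_y}\xi_x|\le L_\nu\sqrt{\varepsilon_{\rm app}}\,\|x-y\|$. By \eqref{eq:pd} with $\pi=\pi_y$ and by Lemma~\ref{lem:est}, condition (C3) holds with
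\[
\zeta=\frac{L_\nu\sqrt{\varepsilon_{\rm app}}}{1-\gamma}+\frac{2G}{\sqrt K}.
\]
Lemma~\ref{lem:frame} now gives the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Notation introduced here is local to this appendix. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{The Hard Function}

Fix an integer $T\ge1$ and orthonormal vectors $v_1,\dots,v_{T+1}\in\R^d$. Write $x_i=\ip{v_i}x$ and $w=x_{T+1}$, and set $x_0=1$. Let $x_\perp$ be the component of $x$ orthogonal to all the $v_i$. Put
\[
a_1=\dots=a_T=4,\qquad a_{T+1}=4\sqrt T,\qquad x^*=\sum_ia_iv_i,\qquad z=x-x^* .
\]
Let $\mathsf s(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Define
\[
\Psi(t)=\mathsf s(2t-1),\qquad\Phi(t)=\mathsf s\big((t+2)/4\big).
\]
Then $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$, $\Phi=1$ on $[2,\infty)$, and $\Phi'\ge\frac14$ on $[-1,1]$.

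We use three parameters: $R=C_0\sqrt T$, $\lambda\in(0,1)$, and $\delta=1/(C_1\sqrt T)\le1/80$. The absolute constants $C_0\ge1$, $\lambda$ and $C_1$ are chosen below, in this order. Define
\begin{align*}
P(x)&=\sum_{i=1}^{T+1}\Psi(x_{i-1})\Phi(x_i)+\Psi(w/\sqrt T)\sum_{i=1}^T\Phi(x_i),\\
U(x)&=P(x)+\sum_{i=1}^{T+1}\int_0^{x_i}\min\{2(t-\delta)_+,a_i\}\,dt,\\
F(x)&=\tfrac12\|x\|^2-\big(1-\Psi(\|x\|/R)\big)U(x).
\end{align*}

We have $U\ge0$, $U(0)=\frac12$ and $\|\nabla U\|\le C\sqrt T$. Also $\nabla U$ is $C$-Lipschitz. Indeed, almost everywhere the Hessian of $U$ is a tridiagonal matrix with bounded entries, plus one row and one column with entries $\cO(T^{-1/2})$. The cutoff has gradient $\cO(1/R)$ and Hessian $\cO(1/R^2)$, and $U\le C\sqrt TR$ on its support. It follows that $\nabla F$ is $L_0$-Lipschitz and $\|\nabla F(x)-z\|\le C\sqrt T$, with absolute constants $L_0,C$ that do not depend on $C_0$ or $\delta$. Choose $C_0$ so large that
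\begin{equation}\label{eq:outer}
\|x^*\|\le R/4,\qquad\ip{\nabla F(x)}z\ge\tfrac12\|z\|^2\quad\text{whenever }\|x\|\ge R/2 .
\end{equation}

\begin{lemma}\label{lem:shape}
Let $\Omega=\{x:\|x\|\le R/2,\ w<\sqrt T\}$.
\begin{itemize}
\item[(i)] For $x\notin\Omega$, $\ip{\nabla F(x)}z\ge\|z\|^2/40$.
\item[(ii)] For $x\in\Omega$, $\ip{\nabla F(x)}z\ge3\sqrt T|w|-2\delta\|z\|^2$. If also $|w|<1$, then $\|\nabla F(x)\|\ge1/8$.
\item[(iii)] For all $x$, $F(x)-F(x^*)\ge\|z\|^2/16$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\|x\|\le R/2$, so that the cutoff equals one. Put $z_i=x_i-a_i$ and $m_i=\min\{|x_i|,|z_i|\}$. Direct calculation gives
\begin{equation}\label{eq:partial}
\partial_iF=\operatorname{sign}(z_i)\,m_i-\partial_iP+\eta_i .
\end{equation}
Here $\eta_i\in[0,2\delta]$ depends only on $x_i$ and vanishes unless $z_i\le-1$. Also $\partial_iP\ge0$, with equality when $x_i\ge a_i/2$. Therefore
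\begin{equation}\label{eq:radial}
\ip{\nabla F}z\ge\sum_{i=1}^{T+1}|z_i|\,(m_i+\partial_iP)+\|x_\perp\|^2-2\delta\|z\|^2 .
\end{equation}

(i) By \eqref{eq:outer}, it suffices to treat $\|x\|\le R/2$ and $w\ge\sqrt T$. If $|x_i|\ge a_i/4$, then $m_i\ge|z_i|/5$. This covers $i=T+1$. In the remaining case $i\le T$ and $|x_i|<1$, so $\partial_iP\ge\Phi'(x_i)\ge\frac14\ge|z_i|/20$. Now use \eqref{eq:radial} and $\delta\le1/80$.

(ii) On $\Omega$ we have $|z_{T+1}|\ge3\sqrt T$ and $m_{T+1}=|w|$, so the first claim follows from \eqref{eq:radial}. If $|w|<1$, let $i\ge1$ be the first index with $x_i<1$. Then $\Psi(x_{i-1})=1$, and \eqref{eq:partial} gives $-\partial_iF\ge|x_i|+\Phi'(x_i)-2\delta\ge1/8$.

(iii) First let $\|x\|\le R/2$. The function $P$ attains its maximum at $x^*$, and $F+P$ is separable on this ball. The integral of $\min\{|t|,|t-a_i|\}$ over the interval between $x_i$ and $a_i$ is at least $z_i^2/8$. The term $\eta_i$ contributes at most $2\delta z_i^2$ in absolute value. This proves (iii) on the ball. It extends outward along rays from $x^*$ by \eqref{eq:outer}.
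\end{proof}

In particular, $x^*$ minimizes $F$ and $\|\nabla F(x)\|\le L_0\|z\|$.

\subsection{Constructing the Convexifying Map}

\begin{lemma}\label{lem:convexify}
There is a bijection $c:\R^d\to\R^d$ such that
\[
F=F(x^*)+\tfrac12\|c\|^2,\qquad\|x-x'\|\le C\sqrt T\,\|c(x)-c(x')\|\quad\text{for all }x,x'.
\]
It maps $\{\|x\|\le R\}$ onto a ball of radius at most $C\sqrt T$.
\end{lemma}

\begin{proof}
\emph{Step 1: a shear.} Lemma~\ref{lem:shape}(ii) gives no radial slope near $w=0$. We bend the rays there so that they follow the gradient. Let $N(x)$ be the projection of $\nabla F(x)$ onto the unit ball, and let $b(x)$ be the projection of $w$ onto $[-1,1]$. Put
\[
S(x)=z+\lambda\,b(x)N(x).
\]
The product $bN$ is $(1+L_0)$-Lipschitz and vanishes at $x^*$. For $\lambda(1+L_0)\le\frac12$, the map $S$ is thus a bijection of $\R^d$ with $S(x^*)=0$ and
\[
\tfrac12\|x-x'\|\le\|S(x)-S(x')\|\le\tfrac32\|x-x'\| .
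\]

\emph{Step 2: slope along the bent rays.} Fix a unit vector $\omega$ and let $x(s)=S^{-1}(s\omega)$ for $s>0$. Then $\frac12\|z\|\le s\le\frac32\|z\|$. We show that, for almost every $s$,
\begin{equation}\label{eq:slope}
\frac d{ds}F(x(s))\ge\frac s{C\sqrt T}.
\end{equation}
Along the curve, $x$, $b$ and $N$ are Lipschitz in $s$. Almost everywhere $\|\dot x\|\le2$, $|\dot b|\le2$ and $\|\dot N\|\le2L_0$. From $\dot x=\omega-\lambda\dot bN-\lambda b\dot N$ and $\omega=(z+\lambda bN)/s$ we obtain
\begin{equation}\label{eq:three}
\frac{dF}{ds}=\frac{\ip{\nabla F}z}s-\lambda\dot b\,\ip{\nabla F}N+\lambda b\Big(\frac{\ip{\nabla F}N}s-\ip{\nabla F}{\dot N}\Big).
\end{equation}

Suppose that $x\notin\Omega$. The first term is at least $\|z\|/60$. The other two are $\cO(\lambda\|z\|)$, because $\|\nabla F\|\le L_0\|z\|$ and $\|N\|\le\min\{1,2L_0s\}$. For small $\lambda$ this gives \eqref{eq:slope}.

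Suppose that $x\in\Omega$, so $\|z\|\le R$ and $s\le3R/2$. We bound the three terms of \eqref{eq:three}.
\begin{itemize}
\item The first is at least $2|w|/C_0-4\delta R$, by Lemma~\ref{lem:shape}(ii).
\item The second vanishes if $|w|\ge1$, since $b$ is then at an extreme value. If $|w|<1$, then
\[
\dot b=\dot w=\ip\omega{v_{T+1}}+\cO(\lambda)\le-\frac{2\sqrt T}s+\cO(\lambda)\le-\frac1{C_0}
\]
for small $\lambda$. Also $\ip{\nabla F}N\ge1/64$, so the second term is at least $\lambda/(64C_0)$.
\item The third is at least $-4L_0\lambda|w|$. Indeed, $|b|\le|w|$ and $\|\nabla F\|/s\le2L_0$. If $\|\nabla F\|\le1$, then $|\ip{\nabla F}{\dot N}|\le2L_0$. Otherwise $N$ is locally a unit vector parallel to $\nabla F$, so $\ip{\nabla F}{\dot N}=0$.
\end{itemize}
Fix $\lambda$ small enough for the preceding estimates and so that $4L_0\lambda\le1/C_0$. Whether or not $|w|<1$, we get
\[
\frac{dF}{ds}\ge\frac\lambda{64C_0}-\frac{4C_0}{C_1}.
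\]
For large $C_1$ the right side is a positive absolute constant. Since $s\le\frac32C_0\sqrt T$, this proves \eqref{eq:slope}.

\emph{Step 3: radial rescaling.} Let $\varrho(u)=\sqrt{2(F(S^{-1}u)-F(x^*))}$. Since $\|\nabla F\|^2\le2L_0(F-F(x^*))$, the function $\varrho$ is $C$-Lipschitz. Together with Lemma~\ref{lem:shape}(iii), this gives $\|u\|/C\le\varrho(u)\le C\|u\|$. By \eqref{eq:slope}, $\varrho$ increases along every ray from the origin at rate at least $1/(C\sqrt T)$. Define $c(x^*)=0$ and
\[
c(x)=\varrho(s\omega)\,\omega\qquad\text{when }S(x)=s\omega,\ s>0,\ \|\omega\|=1 .
\]
This is a bijection, and $F=F(x^*)+\frac12\|c\|^2$.

Let $S(x)=s\omega$ and $S(x')=s'\omega'$ with $0\le s\le s'$, and put $E=\|c(x)-c(x')\|$. Then
\[
E^2=\big(\varrho(s\omega)-\varrho(s'\omega')\big)^2+\varrho(s\omega)\varrho(s'\omega')\|\omega-\omega'\|^2 .
\]
Hence $s\|\omega-\omega'\|\le CE$, and
\[
\frac{s'-s}{C\sqrt T}\le\varrho(s'\omega')-\varrho(s\omega')\le E+Cs\|\omega-\omega'\|\le CE .
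\]
It follows that $\|x-x'\|\le2(s'-s)+2s\|\omega-\omega'\|\le C\sqrt TE$.

Finally, $F\le\frac12\|x\|^2$ everywhere, with equality for $\|x\|\ge R$. So $\{\|x\|\le R\}$ is the sublevel set $\{F\le R^2/2\}$, and $c$ maps it onto a ball. The radius is at most $C\sqrt T$ because $\|c(x)\|\le\sqrt{L_0}\,\|z\|$.
\end{proof}

Thus $F$, restricted to $\{\|x\|\le R\}$, satisfies Assumption~\ref{as:hc} with $D=C_2T$ for an absolute constant $C_2$.

\subsection{The Oracle and the Query Bound}

For $0\le j\le T+1$, define $F_j$ as $F$ with $U(x)$ replaced by $U_j(x)=U(\sum_{i=1}^jx_iv_i)$. Set $F_{T+2}=F_{T+1}=F$. The function $F_j$ depends only on $v_1,\dots,v_j$. Let $j(x)$ be the largest $i\in\{0,\dots,T+1\}$ with $x_i>\delta$.

Suppose that $j=j(x)\le T$. At $x$, the integrals with $i>j$ and the factors $\Psi(x_i)$ with $i>j$ vanish together with their gradients, and so does $\Psi(w/\sqrt T)$. Hence $U$ and $U_{j+1}$ have the same value and gradient at $x$. Likewise, $U-U_j$ has the same value and gradient as $\Psi(x_j)(\Phi(x_{j+1})-\frac12)$. For every $x$, with $j=j(x)$, we therefore have
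\[
\nabla F(x)=\nabla F_{j+1}(x),\qquad\|\nabla F_{j+1}(x)-\nabla F_j(x)\|\le C .
\]
Fix $p\in(0,1]$. On its $k$th query $x$, the oracle draws an independent $\chi_k\sim\mathrm{Bernoulli}(p)$ and returns
\[
\nabla F_j(x)+\frac{\chi_k}p\big(\nabla F_{j+1}(x)-\nabla F_j(x)\big),\qquad j=j(x).
\]
This is unbiased, with variance at most $C(1-p)/p$.

\begin{lemma}\label{lem:query}
Let $d\ge CT^2\log(2T/p)$ for a large enough $C$. Every randomized algorithm that makes $K\le T/(4p)$ queries in $\{\|x\|\le R\}$ and outputs a point of that ball has expected gap at least $T/4$ for some choice of $v_1,\dots,v_{T+1}$.
\end{lemma}

\begin{proof}
Draw the orthonormal vectors uniformly at random, and count the output as query $K+1$. Condition on the algorithm's random seed and on all the $\chi_k$. Put $n_k=\min\{T+1,\chi_1+\dots+\chi_{k-1}\}$.

Consider a modified run in which, at query $k$, the oracle uses the largest $j\le n_k$ with $x_j>\delta$. By induction, the $k$th query of this run is a function of $v_1,\dots,v_{n_k}$. Given these vectors, each $v_i$ with $i>n_k$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. By the spherical cap bound, its inner product with that query exceeds $\delta$ with probability at most $\exp(-(d-T)\delta^2/(2R^2))$. Since $R/\delta=C_0C_1T$, a union bound shows that this happens for some pair $(k,i)$ with probability at most $1/4$. Outside that event, the modified run and the true run coincide.

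Now remove the conditioning. Markov's inequality gives $\Pr(n_{K+1}=T+1)\le Kp/(T+1)\le1/4$. So with probability at least $1/2$, the output has $w\le\delta$. Then $\|z\|\ge3\sqrt T$, and the gap is at least $T/2$ by Lemma~\ref{lem:shape}(iii). Averaging over the vectors $v_i$ completes the proof.
\end{proof}

\subsection{Completing the Proof}

\paragraph{Part (i).}
Let $T=\lfloor LD^2/(8L_0C_2^2\epsilon)\rfloor$, which is at least $1$ by the condition on $\epsilon$. Let $\kappa=D/(C_2T)$. On the ball $\Theta$ of radius $\kappa R$ about the origin, use the objective
\[
\theta\longmapsto\frac{L\kappa^2}{L_0}\,F(\theta/\kappa)
\]
with the correspondingly scaled oracle. Its gradient is $L$-Lipschitz. It satisfies Assumption~\ref{as:hc} with parameter $D$ and a quadratic $h$.

Gradients are multiplied by $L\kappa/L_0\le16C_2\epsilon/D$. Their squared norms on $\Theta$ are therefore at most $CT\epsilon^2/D^2\le CL\epsilon$. The variance is at most $C_3\epsilon^2(1-p)/(pD^2)$ for an absolute constant $C_3$. It is at most $\sigma^2$ if we choose
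\[
\frac1p=1+\frac{\sigma^2D^2}{C_3\epsilon^2}.
\]
Then $T/(4p)\ge K^*/C$. By Lemma~\ref{lem:query}, an algorithm with at most $T/(4p)$ queries has expected gap at least $L\kappa^2T/(4L_0)\ge2\epsilon$ on some instance.

\paragraph{Part (ii).}
We include the standard argument \cite{Zhang20,FHH}. Let $F$ now be any function in the class. Run \eqref{eq:sgd} with $\alpha=1/(2L)$, where $\hat g_k$ is the average of $B$ oracle answers. By smoothness and Young's inequality,
\[
F(\theta_{k+1})\le F(\theta_k)+\ip{\hat g_k}{\theta_{k+1}-\theta_k}+L\|\theta_{k+1}-\theta_k\|^2+\frac{\|\hat g_k-\nabla F(\theta_k)\|^2}{2L}.
\]
The point $\theta_{k+1}$ minimizes the right side over $\Theta$. So for every $y\in\Theta$ determined by the past,
\[
\E_kF(\theta_{k+1})\le F(y)+\frac{3L}2\|y-\theta_k\|^2+\frac{\sigma^2}{2LB}.
\]
Take $y$ on the curve \eqref{eq:geo} from $\theta_k$ to a minimizer, at $t=2/(k+2)$. The expected gaps $\Delta_k$ then satisfy
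\[
(k+1)(k+2)\Delta_{k+1}\le k(k+1)\Delta_k+6LD^2+(k+1)(k+2)\frac{\sigma^2}{2LB}.
\]
Hence $\Delta_n\le6LD^2/(n+1)+n\sigma^2/(2LB)$. With $n=\lceil12LD^2/\epsilon\rceil$ and $B=1+\lfloor n\sigma^2/(L\epsilon)\rfloor$, we get $\Delta_n\le\epsilon$ after $nB\le CK^*$ queries. \qed

\end{document}
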